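# The Decidability of Verification under Promising 2.0 with Bounded Promises and Acyclic Synchronisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdulla, Atig, Godbole, Krishna and Vafeiadis showed that reachability for finite-state programs under the promising semantics PS 2.0 is decidable, and non-primitive recursive, if the number of outstanding promises is bounded and all accesses are relaxed. We extend this theorem to a class of programs that also use release writes and acquire reads, and we determine its exact complexity. We work in their model, which has read-modify-writes, reservations and SC fences, but no release/acquire fences or release sequences.

To each program we associate a *synchronisation graph* on the locations that receive release writes. For bounded promises and acyclic graphs, reachability is decidable and complete for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$. This covers every program whose release writes all go to one location. Conversely, every cycle makes reachability undecidable for programs with read-modify-writes, even without promises. We also show that, with unboundedly many promises, two processes and two relaxed locations suffice for undecidability.

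## 1 Introduction

A memory model for a language such as C++ must allow the optimisations performed by compilers and hardware, and still support reasoning about programs. The promising semantics of Kang et al. [8], revised as PS 2.0 by Lee et al. [11], was designed for this purpose. Its memory is a set of timestamped messages. Each process has a view, which gives for each location the oldest message it may still read. A release write stores the writer's view in its message, and an acquire read imports that view. A process may also promise a future write, provided it can show that it could perform the write when running alone.

Abdulla et al. [1] studied reachability for finite-state programs in this model. Release/acquire accesses make the problem undecidable even without promises [2], so they considered programs with relaxed accesses only. For these they proved undecidability in general, and decidability when the number of outstanding promises is bounded. They also gave a non-primitive recursive lower bound, but no upper bound.

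Their decidable fragment excludes even a program that publishes relaxed data through a single release/acquire flag. It is therefore natural to ask how much synchronisation can be added, and what the resulting problem costs.

We answer both questions in terms of the *synchronisation graph* of a program. Its vertices are the locations that receive release writes. It has an edge from $x$ to a different vertex $y$ if, according to a simple syntactic test, a release write to $x$ may carry a view of $y$. Our results are as follows.

- With a bound on outstanding promises, reachability is in $\mathbf F_{\omega^\omega}$ for programs whose graph is acyclic (Theorem 4.1). Read-modify-writes, reservations, SC fences and any number of processes are allowed. The decidability theorem of [1] is the case of the empty graph. To our knowledge, the upper bound is new even in that case. It is tight for every bound on promises (Theorem 4.6).
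- For every $k\ge2$, reachability is undecidable for programs with read-modify-writes whose graph is a cycle of length $k$. This holds for every bound on promises, including zero (Theorem 3.1).
- Without a bound on promises, reachability is undecidable for two nondeterministic processes and two locations, with relaxed reads and writes only (Theorem 3.2). The reduction in [1] uses six locations.

The first two results give a dichotomy over all graphs (Corollary 4.7). In particular, under bounded promises, one release location is decidable and two are not.

The main difficulty in the upper bound is that the memory may hold unboundedly many messages with views. These views link the message sequences of different locations, and each writer contributes its own links. We encode the memory by one word for every path of an acyclic graph on the locations. Subword embeddings of these words may disagree on shared locations. A max–min construction combines them into one map that respects all views.

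**Related Work.** The closest work is [1]. From it we take the separation of a run into standard and certification phases, the use of a program branch that serves only to certify promises, and the choice of lossy channel systems for the lower bound, which goes back to [3]. Hardness for $\mathbf F_{\omega^\omega}$ is what such a reduction yields by [5]; we include a version without fences.

Using read-modify-writes to stop a reader from skipping release writes is due to [2]. Conrado and Pavlogiannis [6] proved that release/acquire reachability is undecidable without read-modify-writes, and decidable if both context switches and read-modify-writes are bounded. We bound neither. Like them, we tag values with modular counters. Theorem 3.2 is the PS 2.0 counterpart of a two-thread, two-location undecidability result for the axiomatic Relaxed model [7, Theorem 7.1]. Decidability is also known for strong, weak and localized release/acquire [10, 15], which are different memory models.

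Merging several linear orders into one word along a forest is familiar from grid classes of permutations [16]. Our graphs need not be forests and have parallel edges, which is why we need the max–min step. Bounding a shortest run by a controlled bad sequence is a standard method [13, 14].

## 2 Preliminaries

### 2.1 Notations

We write $u\sqsubseteq w$ if $u$ is a scattered subword of $w$. A sequence $w_0,w_1,\dots$ is *bad* if there are no $i<j$ with $w_i\sqsubseteq w_j$.

Let $g(x)=2x+1$ and $h(x)=x\,g(x)$. The fast-growing functions over $h$ are given by $F_{h,0}=h$, $F_{h,\alpha+1}(x)=F_{h,\alpha}^{x+1}(x)$, and $F_{h,\lambda}(x)=F_{h,\lambda(x)}(x)$ for limit ordinals $\lambda$, with the standard fundamental sequences. The complexity class $\mathbf F_{\omega^\omega}$ is defined in [13]. We use two known facts.

**Fact 2.1.**

(a) A bad sequence over $r\ge2$ letters with $|w_i|<g^i(D)$ for all $i$, where $D\geq 1$, has length at most $F_{h,\omega^{r-1}}((r-1)D)$ [14, inequality (37) and Lemma 5.1]. This is at most $F_{h,\omega^\omega}((r-1)D)$.

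(b) Let $e$ be an elementary function. Suppose that instances of size $s$ of a problem can be decided, given $\ell=F_{h,\omega^\omega}(e(s))$, in time elementary in $\ell$ and $s$. Then the problem is in $\mathbf F_{\omega^\omega}$ [13, Corollary 4.3, Lemma 4.6 and Theorem 5.1].

### 2.2 Program Syntax

A program has a finite set $\mathsf{Loc}$ of locations, a finite set of values containing $0$, and processes $1,\dots,n$. A process is a finite, possibly nondeterministic, automaton with transition labels

$$\varepsilon,\qquad \mathtt{rd}(o,x,v),\qquad \mathtt{wt}(o,x,v),\qquad \mathtt{upd}(o_r,o_w,x,v_r,v_w),\qquad \mathtt{fence},$$

where the modes $o,o_r,o_w$ are $\mathtt{rlx}$ or $\mathtt{ra}$. An update (read-modify-write) counts as both a read and a write. A read in mode $\mathtt{ra}$ is an *acquire*, and a write in mode $\mathtt{ra}$ is a *release*. Programs in the language of [1] over a finite data domain unfold into such automata. The exponential cost of unfolding does not affect our bounds.

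**The synchronisation graph.** Let $\mathsf{Kn}(1),\dots,\mathsf{Kn}(n)$ be the least sets of locations such that:

1. if $p$ reads or writes $x$, then $x\in\mathsf{Kn}(p)$;
2. if $p$ has an acquire and $q$ has a release on the same location, then $\mathsf{Kn}(q)\subseteq\mathsf{Kn}(p)$;
3. if both $p$ and $q$ have a fence, then $\mathsf{Kn}(q)\subseteq\mathsf{Kn}(p)$.

Intuitively, $\mathsf{Kn}(p)$ contains the locations that $p$ can know about. A *link* from $x$ to $y$ is a triple $(x,p,y)$ such that $p$ has a release on $x$ and $y\in\mathsf{Kn}(p)\setminus\{x\}$. A *release location* is a location on which some process has a release. The *synchronisation graph* has the release locations as vertices, with an edge $x\to y$ whenever there is a link from $x$ to $y$.

### 2.3 The Promising Semantics

We recall PS 2.0 in the form used in [1].

**Memory.** Timestamps are non-negative rationals. A *view* maps locations to timestamps. We write $\bot$ for the zero view and $\sqcup$ for pointwise maximum.

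A *message* $m=(x,v,(f,t],W)$ has a location, a value, an interval and a view $m.\mathsf{view}=W$. It *starts* at $f$, and its *timestamp* is $m.\mathsf{to}=t$. We require $f<t$, except for the initial messages $(x,0,(0,0],\bot)$. The view $\langle m\rangle$ is $t$ at $x$ and zero elsewhere. A *reservation* is a pair $(x,(f,t])$ with $f<t$. A *memory* is a finite set of messages and reservations whose intervals on each location are disjoint.

We identify a message by its location and timestamp, which never change. The terms *predecessor*, *successor* and *last message* refer to the timestamp order of the messages on one location.

A message can be *added* if its interval is unoccupied and no message on its location starts at its timestamp. A reservation can be added if its interval is unoccupied and starts at the timestamp of a message on its location.

**Machine states.** A machine state consists of a memory $M$, a global view $G$, and, for each process $p$, a local state, a view $V_p$ and a set $P_p\subseteq M$. The messages in $P_p$ are the *promises* of $p$, and its other elements are the reservations of $p$. In the initial state $S_0$, the memory holds the initial messages, all views are $\bot$, and all $P_p$ are empty.

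**Steps.** A process $p$ follows a transition of its automaton with the effects below. An $\varepsilon$-transition changes only the local state.

- A *read* of $v$ from $x$ chooses a message $m$ on $x$ with value $v$ and $V_p(x)\le m.\mathsf{to}$. It joins $\langle m\rangle$ to $V_p$. An acquire also joins $m.\mathsf{view}$.
- A *write* of $v$ to $x$ produces a message $m$ on $x$ with value $v$ and $V_p(x)<m.\mathsf{to}$, and joins $\langle m\rangle$ to $V_p$. The view of $m$ is $\bot$ for a relaxed write and the new $V_p$ for a release. A release requires that $P_p$ has no element on $x$. The message is produced in one of three ways.
  - It is *fresh*, and is added to $M$.
  - It *splits* a promise of $p$ with interval $(f,t]$. Then $m$ takes $(f,t']$ and the promise keeps $(t',t]$, for some $f<t'<t$.
  - It *fulfils* a promise of $p$ with the same interval and value. The promise is replaced by $m$ in $M$ and removed from $P_p$.
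- An *update* reads a message $m$ and, in the same step, writes a message starting at $m.\mathsf{to}$.
- A *fence* sets both $V_p$ and $G$ to $V_p\sqcup G$.

Without changing its local state, $p$ may also *promise* or *reserve*, by adding a message or a reservation to both $M$ and $P_p$. The entries of a promise's view must be timestamps of messages. It may also *cancel* one of its reservations, removing it from both sets.

**Consistency.** The *capped state* $\widehat S^{\,p}$ is obtained from $S$ in two stages. First, every unoccupied interval between two elements on the same location is filled by a reservation that belongs to no process. Second, on each location $x$ whose last element is not a reservation of $p$, a *cap* message of unit length is placed directly after that element. Its value is that of the last message on $x$. Its view consists of the timestamps of the last messages of $S$.

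A *certification* for $p$ is a sequence of steps of $p$ from $\widehat S^{\,p}$ that empties $P_p$. The state $S$ is *consistent* if every process has a certification.

**The reachability problem.** A *run* starts in $S_0$ and is a sequence of contexts. Each context consists of steps of one process and ends in a consistent state. For $K\in\mathbb N\cup\{\infty\}$, a run is *$K$-bounded* if none of its states has more than $K$ promises. This does not limit reservations, certifications, or the total number of promises made.

Given a program and a set $J_p$ of local states for each $p$, *$K$-bounded reachability* asks whether some $K$-bounded run ends with every $p$ in $J_p$.

### 2.4 Examples

**Example 2.2.** Let any number of processes share a lock, taken by an acquiring update and returned by a release write, and let all other writes be relaxed. The graph has one vertex and no edge.

**Example 2.3.** Consider a pipeline without fences. The processes of stage $i$ acquire $s_{i-1}$ and release $s_i$, and they access no other $s_j$. All stages may communicate in any direction through further, relaxed locations. Every edge has the form $s_i\to s_j$ with $j<i$, so the graph is acyclic. In contrast, a single process with releases on two locations creates a cycle of length two.

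## 3 Undecidability of Reachability in PS 2.0

This section shows that neither acyclicity nor the bound on promises can be dropped.

**Theorem 3.1.** *Let $k\ge2$ and $K\in\mathbb N\cup\{\infty\}$. Then $K$-bounded reachability is undecidable for programs with updates whose synchronisation graph is a directed cycle of length $k$.*

**Theorem 3.2.** *For $K=\infty$, reachability is undecidable for programs with two processes and two locations that use only relaxed reads and writes.*

In all our reductions, the target of each process is a state without outgoing transitions, and we say that a process entering it *stops*. A stopped process cannot fulfil a promise. Hence a run that reaches the target ends without promises. We call such a run *complete*. The next lemma holds however many promises were made along the way.

**Lemma 3.3.** *Every complete run has the following properties.*

- (C1) *Each non-initial message that ever occurs in the memory is produced by exactly one write, and always has the value of that write.*
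- (C2) *The timestamps accessed by one process on one location never decrease. Each write lies strictly above all earlier accesses of that process to that location.*
- (C3) *In the final memory, the message written by an update is the successor of the message it read.*
- (C4) *After acquiring a message produced by a release, a process has a view at least as large as the writer's view just after that release.*

*Proof.* Messages are never removed, they keep their timestamps and values, and all promises are fulfilled. This gives (C1). Property (C2) follows from the conditions on views. The interval written by an update never changes afterwards and is disjoint from all others, which gives (C3). A release cannot split or fulfil a promise, so its message is fresh and has the writer's view from the moment it appears. This gives (C4). ∎

### 3.1 Cyclic Synchronisation

A *queue machine* is a finite automaton with one perfect FIFO queue, initially empty. It is undecidable whether such a machine can reach a given state $q_f$ (see [4]).

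We simulate it with a controller, writers $w_0,\dots,w_{k-1}$, and locations $c,x_0,\dots,x_{k-1}$. Subscripts of $w$ and $x$ are taken modulo $k$. The values are $0$, $\dagger$, and pairs $(a,\tau)$ of a letter and a tag $\tau\in\mathbb Z_{2k}$.

The controller first executes $\mathtt{upd}(\mathtt{rlx},\mathtt{rlx},x_0,0,\dagger)$. It then follows the transitions of the machine, counting enqueues and dequeues modulo $2k$, and it may stop in $q_f$.

- If the $i$-th enqueue has letter $a$, it issues a *request* by $\mathtt{upd}(\mathtt{rlx},\mathtt{rlx},c,0,(a,i))$.
- If the $d$-th dequeue has letter $a$, it executes $\mathtt{upd}(\mathtt{ra},\mathtt{rlx},x_d,(a,d),\dagger)$ and then $\mathtt{rd}(\mathtt{rlx},x_{d-1},\dagger)$.

The writer $w_j$ repeats the following and may stop between iterations.

1. Execute $\mathtt{upd}(\mathtt{rlx},\mathtt{rlx},c,(a,\tau),0)$ for some $a$ and some $\tau\equiv j\pmod k$.
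2. Execute $\mathtt{rd}(\mathtt{rlx},x_{j-1},(b,\tau-1))$ for some $b$. This is omitted in the first iteration of $w_1$.
3. Execute $\mathtt{wt}(\mathtt{ra},x_j,(a,\tau))$.

Only the writers have releases, and $\mathsf{Kn}(w_j)=\{c,x_{j-1},x_j\}$. So the graph is the cycle with edges $x_j\to x_{j-1}$.

*Proof of Theorem 3.1.* Suppose first that the machine reaches $q_f$. We simulate its run without promises, letting $w_i$ serve the $i$-th request immediately. The messages on $c$ occupy consecutive unit intervals. The $i$-th release message $z_i$ gets the interval $(2i,2i+1]$ on $x_i$, and step 2 of its iteration reads $z_{i-1}$.

The controller's initial update writes a message $u_0$ on $(0,1]$. Its $d$-th dequeue reads $z_d$ and writes $u_d$ on $(2d+1,2d+2]$. The view of $z_d$ on $x_{d-1}$ lies below $u_{d-1}$, so the controller can then read $u_{d-1}$. This gives a $0$-bounded run in which all processes stop.

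Conversely, take a complete run. All writes to $c$ are updates. By (C3), the values on $c$ alternate between $0$ and requests, and each request, except possibly the last, is read by exactly one iteration of a writer. By (C2), the requests appear in the order of the enqueues, and each writer serves its requests in that order.

Let $z_i$ be the message released in the iteration that serves request $i$. It lies on $x_i$ and carries the $i$-th enqueued letter. Let $z_0$ be the initial message of $x_0$. On each location, the timestamps of the $z_i$ increase with $i$.

Successive executions of step 2 by one writer expect different tags, so they read strictly increasing timestamps. The $r$-th execution therefore reads the $r$-th release message on that location or a later one. Hence

$$z_i.\mathsf{view}(x_{i-1})\ \ge\ z_{i-1}.\mathsf{to}\qquad(i\ge2). \tag{1}$$

Let $u_d$ be the message written by the $d$-th dequeue, counting the initial update as number $0$. We show by induction that dequeue $d$ reads $z_d$. This is clear for $d=0$.

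Let $d\geq1$, and suppose dequeue $d$ reads $z_i$, where $i\ge1$ and $i\equiv d\pmod k$. Earlier dequeues have written above $z_1,\dots,z_{d-1}$, so $i\ge d$. Assume $i>d$. Then $z_{i-1}$ lies above $z_{d-1}$ on $x_{d-1}$. By (C3) it also lies above $u_{d-1}$, which is the successor of $z_{d-1}$. By (1) and (C4), the controller's next read on $x_{d-1}$ returns a message strictly above $u_{d-1}$.

That message has value $\dagger$, so the controller writes it. But the controller's earlier writes to $x_{d-1}$ are at or below $u_{d-1}$, and its later ones are strictly above the message read. This is a contradiction, so $i=d$.

Finally, the view of $z_d$ on $c$ is at least the timestamp of request $d$. The controller cannot write that request after acquiring $z_d$. So the $d$-th dequeue comes after the $d$-th enqueue and has the same letter. The controller therefore follows a run of the machine to $q_f$. ∎

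### 3.2 Unbounded Promises

We use a handshake that will serve again in Section 4.4. Divide the nonzero values into *heads*, *data* and one value $\mathsf{ack}$. Let a location be accessed by only two processes.

- The *sender* works in phases: write a head, write some data values, read $\mathsf{ack}$.
- The *receiver* works in phases: read a head, read some data values, write $\mathsf{ack}$.

The last phase of either process may be unfinished.

**Lemma 3.4.** *In a complete run, every read in the receiver's $j$-th phase returns a message written in the sender's $j$-th phase. If the sender finishes its $j$-th phase, so does the receiver.*

*Proof.* The receiver writes between any two reads of heads. By (C2), its $j$-th such read returns the $j$-th head or a later one. In the same way, the sender's $j$-th read returns the $j$-th $\mathsf{ack}$ or a later one, which proves the second claim.

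If there is a $(j+1)$-th head, it lies above the sender's $j$-th read. It thus lies above the $j$-th $\mathsf{ack}$, and so above all reads of the receiver's $j$-th phase. These reads lie at or above the $j$-th head, and the first claim follows by (C1) and (C2). ∎

*Proof of Theorem 3.2.* We reduce from Post's Correspondence Problem [12]. Let $(u_i,v_i)_{1\le i\le m}$ be an instance. Process $p$ is the sender and $q$ is the receiver on both locations $x$ and $y$. Indices and letters are heads, and there are no data values.

One or more times, $p$ chooses an index $i$, sends $i$ on $x$, and sends the letters of $u_i$ on $y$, using one full phase per value. Then it stops. One or more times, $q$ receives an index $i$ on $x$ and receives the letters of $v_i$ on $y$. Then it stops. From its initial state, $p$ may instead enter a loop that writes arbitrary values to $x$ and $y$ and never stops.

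If both processes stop, Lemma 3.4 shows that they used the same index sequence and the same letter sequence. Hence the instance has a solution.

Conversely, fix a solution. In a first context, $p$ promises all the writes it will make, using the interval $(4j,4j+1]$ for its $j$-th write on each location. In a second context, $q$ runs to the end, using $(4j+2,4j+3]$ for its $j$-th $\mathsf{ack}$ on each location. After each of these contexts, $p$ has a certification: it enters the extra loop and fulfils its promises in timestamp order. In a third context, $p$ runs its main branch, fulfils all its promises, and stops. ∎

## 4 Decidability with Acyclic Synchronisation

**Theorem 4.1.** *Given a program with an acyclic synchronisation graph and $K\in\mathbb N$ in binary, $K$-bounded reachability is decidable, and it belongs to $\mathbf F_{\omega^\omega}$.*

Fix such a program and $K$. We first make certifications part of the transition system. We then define embeddings, by which one state can simulate another, and show that subword comparisons produce embeddings. This bounds the length of a shortest run. The proofs of Lemmas 4.2 and 4.4 are in Appendix A.

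### 4.1 Two-Phase Configurations

**Lemma 4.2.** *The answer to $K$-bounded reachability does not change if all promises must have view $\bot$, and certifications may neither make promises nor acquire caps.*

We adopt these restrictions. The view of a cap is then never used, so we set it to $\bot$ and mark the message as a cap. We also record the *author* of each release message.

A *move* of $p$ consists of any number of cancellations followed by at most one other step. A *configuration* is a triple $(\mu,S,U)$. The mode $\mu$ is $\mathtt{idle}$, $\mathtt{std}_p$ or $\mathtt{cert}_p$. The machine state $S$ belongs to the run, and $U$ is the state of the current certification. The initial configuration is $(\mathtt{idle},S_0,S_0)$, and the transitions are as follows.

1. $(\mathtt{idle},S,S_0)\to(\mathtt{std}_p,S,S_0)$ for any $p$.
2. In mode $\mathtt{std}_p$, process $p$ makes a move in $S$ that leaves at most $K$ promises.
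3. $(\mathtt{std}_p,S,S_0)\to(\mathtt{cert}_1,S,\widehat S^{\,1})$.
4. In mode $\mathtt{cert}_p$, process $p$ makes a move in $U$ that neither promises nor acquires a cap.
5. If $p$ has no promise in $U$, then $(\mathtt{cert}_p,S,U)$ goes to $(\mathtt{cert}_{p+1},S,\widehat S^{\,p+1})$ when $p<n$, and to $(\mathtt{idle},S,S_0)$ when $p=n$.

A configuration is a *target* if its mode is $\mathtt{idle}$ and every $p$ is in $J_p$ in $S$. Reservations left at the end of a certification can always be cancelled. So, by Lemma 4.2, the instance is positive exactly when a target is reachable. From now on, all configurations are reachable ones, and all machine states are components of such configurations.

**Lemma 4.3.** *Every such machine state has at most $K$ promises and satisfies the following.*

- (I1) *Every entry of a view, and the start of every reservation of a process, is the timestamp of a message on the location concerned.*
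- (I2) *Only release messages have views other than $\bot$. A release message $a$ on $x$ has $a.\mathsf{view}(x)=a.\mathsf{to}$. The views of the release messages of one author on one location grow with their timestamps.*
- (I3) *If $y\notin\mathsf{Kn}(p)$, then $V_p$ and the views of all release messages of $p$ are zero at $y$. So is $G$, if $p$ has a fence.*

*Proof.* We use induction on transitions. Messages keep their timestamps and views are formed by joins, which gives (I1). A process writes to a location at increasing timestamps while its view only grows, which gives (I2). The three rules defining $\mathsf{Kn}$ match the three ways in which $V_p$ grows: by an access, by importing the view of a release message, and by a fence. This gives (I3). ∎

### 4.2 Embeddings

**Space after a message.** The model of [1] groups adjacent messages into blocks and orders words of such blocks. We use three predicates on single messages instead:

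- $\mathsf{free}(m)$: some nonempty interval starting at $m.\mathsf{to}$ is unoccupied;
- $\mathsf{gap}(m)$: some nonempty interval after $m$, and before its successor if it has one, is unoccupied;
- $\mathsf{res}_p(m)$: a reservation of $p$ starts at $m.\mathsf{to}$.

**Supports.** The *core* of $S$ consists of the last message of each location, the promises, and the predecessors of the promises. A *support* of $S$ is a set of messages of $S$ that contains the core. Put $\kappa=|\mathsf{Loc}|+2K+2$. The core has at most $\kappa-2$ elements.

For a view $W$ and a message $b$ on $y$, write $W\preceq b$ if $W(y)\le b.\mathsf{to}$. This says that a process with view $W$ can still read $b$.

**Definition.** Let $A$ be a support of $S$, and let $\varphi$ map $A$ to the messages of a machine state $T$. A pair of views $(W,W')$ is *safe* if, for all $b\in A$,

$$W\preceq b\quad\Longrightarrow\quad W'\preceq\varphi(b).$$

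The map $\varphi$ is an *embedding* of $(S,A)$ into $T$ if the following hold.

- (E1) $S$ and $T$ have the same local states. The map preserves locations and values, is strictly increasing on each location, and sends last messages to last messages. The message $\varphi(a)$ is a cap exactly when $a$ is, and a promise of $p$ exactly when $a$ is. Every promise of $T$ is in the image.
- (E2) Each of $\mathsf{free}$, $\mathsf{gap}$ and $\mathsf{res}_p$ that holds for $a\in A$ holds for $\varphi(a)$. If a promise $\pi$ starts at the timestamp of its predecessor $m$, then $\varphi(\pi)$ starts at $\varphi(m).\mathsf{to}$.
- (E3) The pairs $(V^S_p,V^T_p)$ for all $p$, the pair $(G^S,G^T)$, and the pairs $(a.\mathsf{view},\varphi(a).\mathsf{view})$ for all $a\in A$ are safe.

A support of a configuration $\gamma=(\mu,S,U)$ is a pair $X=(A,B)$ of supports of $S$ and $U$. Its size is $|X|=|A|+|B|$. We write $(\gamma,X)\hookrightarrow\delta$ if the configuration $\delta$ has mode $\mu$, and $(S,A)$ and $(U,B)$ embed into the respective components of $\delta$.

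**Lemma 4.4.** *Let $\gamma\to\gamma'$, and let $X'$ be a support of $\gamma'$. There is a support $X$ of $\gamma$ with $|X|\le|X'|+\kappa$ and the following property. Whenever $(\gamma,X)\hookrightarrow\delta$, there is a transition $\delta\to\delta'$ with $(\gamma',X')\hookrightarrow\delta'$.*

### 4.3 From Subwords to Embeddings

**Types.** The *type* of a message $m$ in a machine state records:

- its location and value, and its author if it is a release message;
- whether it is last, whether it is a cap, and which of $\mathsf{free},\mathsf{gap},\mathsf{res}_1,\dots,\mathsf{res}_n$ hold for it;
- if it is a promise, its owner and its rank in timestamp order among the promises on its location;
- if a promise on its location starts at $m.\mathsf{to}$, the rank of that promise;
- for each of the views $V_1,\dots,V_n,G$, whether that view is $\preceq m$.

Ranks are at most $K$, so there are finitely many types.

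**Path words.** A *path* $\rho$ is a sequence of links $(x_0,p_1,x_1),\dots,(x_{l-1},p_l,x_l)$. A single location counts as a path with $l=0$. Only release locations have outgoing links, and the synchronisation graph is acyclic. So no path visits a location twice, and there are finitely many paths.

Let $A$ be a support of $S$, and let $A_x$ be its messages on $x$. We list $A_{x_0}\cup\dots\cup A_{x_l}$ as follows. Begin with $A_{x_0}$ in timestamp order. For $i=1,\dots,l$, let $R_i$ be the set of release messages in $A_{x_{i-1}}$ with author $p_i$. Insert each $b\in A_{x_i}$ directly after the last $a\in R_i$ with $a.\mathsf{view}\preceq b$, or at the front if there is none. Messages inserted at the same place are put in timestamp order.

By (I2), the set $\{a\in R_i: a.\mathsf{view}\preceq b\}$ is an initial segment of $R_i$, and it grows with $b$. Hence each $A_{x_i}$ is listed in timestamp order. Moreover, for $a\in R_i$ and $b\in A_{x_i}$,

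$$a\text{ is listed before }b\quad\Longleftrightarrow\quad a.\mathsf{view}\preceq b. \tag{2}$$

Let $w_\rho(S,A)$ be the word of the types of the listed messages.

**Lemma 4.5.** *Let $S$ and $T$ have the same local states and the same number of promises on each location. Let $A$ and $B$ be supports of $S$ and $T$. If $w_\rho(S,A)\sqsubseteq w_\rho(T,B)$ for every path $\rho$, then $(S,A)$ embeds into $T$.*

*Proof.* Fix a subword embedding for each path $\rho$. It gives a type-preserving map $\varphi^\rho$ that is strictly increasing from $A_x$ to $B_x$ for each $x$ on $\rho$. Let $(x,p,y)$ be a link of $\rho$, let $a\in A_x$ be a release message of $p$, and let $b\in A_y$. Applying (2) in both states gives

$$a.\mathsf{view}\preceq b\quad\Longrightarrow\quad \varphi^\rho(a).\mathsf{view}\preceq\varphi^\rho(b). \tag{3}$$

For $a\in A_x$, define

$$\varphi(a)\;=\;\max_{\alpha\text{ ending at }x}\ \ \min_{\beta\text{ starting at }x}\ \varphi^{\alpha\beta}(a).$$

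Here $\alpha$ and $\beta$ range over paths, including the path of length zero, and messages are compared by timestamp. Pointwise minima and maxima of finitely many strictly increasing maps are strictly increasing. Also, $\varphi(a)$ equals some $\varphi^\rho(a)$, so it has the type of $a$.

Types determine the ranks and owners of promises, and both states have equally many promises on each location. Hence (E1) holds. Preservation of types also gives (E2), and (E3) for the process views and the global view.

It remains to check the views of messages. Let $a\in A_x$ and $b\in A_y$ satisfy $a.\mathsf{view}\preceq b$. We must show $\varphi(a).\mathsf{view}\preceq\varphi(b)$.

If $a$ is not a release message, then neither is $\varphi(a)$, whose view is therefore $\bot$. So let $a$, and hence $\varphi(a)$, have author $p$. If $y=x$, the claim follows from (I2), since $\varphi$ is increasing. If $y\notin\mathsf{Kn}(p)$, it follows from (I3).

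Otherwise $e=(x,p,y)$ is a link. Choose $\alpha$ attaining the maximum in the definition of $\varphi(a)$. Among the paths $\beta$ starting at $y$, choose one minimising $\varphi^{\alpha e\beta}(b)$, and put $\rho=\alpha e\beta$. The path $e\beta$ starts at $x$, and the path $\alpha e$ ends at $y$. Therefore

$$\varphi(a)\le\varphi^\rho(a)\qquad\text{and}\qquad\varphi^\rho(b)\le\varphi(b).$$

Both $\varphi(a)$ and $\varphi^\rho(a)$ are release messages of $p$ on $x$. By (I2) and (3),

$$\varphi(a).\mathsf{view}(y)\ \le\ \varphi^\rho(a).\mathsf{view}(y)\ \le\ \varphi^\rho(b).\mathsf{to}\ \le\ \varphi(b).\mathsf{to}.$$

This proves (E3). ∎

### 4.4 Decidability and Complexity

*Proof of Theorem 4.1.* Let $N$ be the number of paths. We encode a configuration $\gamma=(\mu,S,U)$ with support $X=(A,B)$ by one word $\mathsf{code}(\gamma,X)$. Its first letter comes from a separate alphabet. It records $\mu$ and, for both $S$ and $U$, the local states and the number of promises on each location. Then come the $2N$ words $w_\rho(S,A)$ and $w_\rho(U,B)$ in a fixed order, each followed by a separator.

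All codes have the same number of separators. A subword embedding between two codes must therefore match their first letters and their separators. By Lemma 4.5,

$$\mathsf{code}(\gamma,X)\sqsubseteq\mathsf{code}(\delta,Y)\quad\Longrightarrow\quad(\gamma,X)\hookrightarrow\delta. \tag{4}$$

Suppose a target is reachable. Take a shortest sequence of transitions to one, numbered backwards as $\gamma_L\to\dots\to\gamma_1\to\gamma_0$. Let $X_0$ consist of the two cores of $\gamma_0$, and obtain $X_{i+1}$ from $X_i$ by Lemma 4.4. Then $|X_i|\le(i+2)\kappa$.

By induction on $i$, every $\delta$ with $(\gamma_i,X_i)\hookrightarrow\delta$ reaches a target in $i$ transitions. If $\mathsf{code}(\gamma_i,X_i)\sqsubseteq\mathsf{code}(\gamma_j,X_j)$ for some $i<j$, then by (4) the configuration $\gamma_j$ reaches a target in $i$ transitions. This contradicts minimality, so the sequence of codes is bad.

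The $i$-th code has length at most $1+N((i+2)\kappa+2)$. This is less than $g^i(D)$ for $D=2+N(2\kappa+2)$. Both $D$ and the size of the alphabet are elementary in the input size $s$. By Fact 2.1(a), we get $L\le\ell=F_{h,\omega^\omega}(e(s))$ for a fixed elementary function $e$.

Timestamps are dense and have no maximum, so the behaviour of a configuration depends only on the relative order of its timestamps. Each transition introduces at most $|\mathsf{Loc}|+2$ new timestamps. Hence all sequences of at most $\ell$ transitions can be enumerated, up to order isomorphism, in time elementary in $\ell$ and $s$. Fact 2.1(b) completes the proof. ∎

The upper bound is tight, even for the empty graph.

**Theorem 4.6.** *For every $K\in\mathbb N$, $K$-bounded reachability is $\mathbf F_{\omega^\omega}$-hard for programs with two processes and two locations that use only relaxed reads and writes.*

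*Proof.* A lossy channel system is a queue machine whose queue may lose letters at any time. Deciding whether it reaches a state $q_f$ from $(q_0,\varepsilon)$ is $\mathbf F_{\omega^\omega}$-hard [5]; see [9, 13] for the formulation with one channel. We add an idle loop to each state.

Use processes $p_0,p_1$ and locations $x_0,x_1$, with subscripts taken modulo $2$. On $x_i$, process $p_i$ is the sender and $p_{i+1}$ is the receiver. The heads are the control states. The data values are the letters and a separator $\#$, which is written after every letter written and read after every letter read.

Round $r$ is executed by $p_r$. Round $0$ writes $q_0$ to $x_0$. Round $r\ge1$ proceeds as follows.

1. If $r\ge2$, read $\mathsf{ack}$ from $x_r$.
2. Read a state $q$ from $x_{r-1}$, choose a transition from $q$ to some $q'$, and write $q'$ to $x_r$.
3. If the transition dequeues $a$, read $a$ from $x_{r-1}$.
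4. Any number of times, read a letter from $x_{r-1}$ and write it to $x_r$.
5. If the transition enqueues $a$, write $a$ to $x_r$.
6. Write $\mathsf{ack}$ to $x_{r-1}$.

Process $p_1$ may stop outside its rounds. Process $p_0$ may stop after a round in which it wrote $q_f$.

A lossy computation reaching $q_f$ is simulated without promises. Pad it to an even number of transitions, execute the rounds in order, put each new message last, and skip the lost letters.

Conversely, consider a complete run. By Lemma 3.4, steps 2–4 of round $r$ read only messages written in round $r-1$. The separators prevent a letter from being read twice. Round $r$ therefore reads the state written in round $r-1$ and a subword of its letters. So the rounds describe a lossy computation reaching $q_f$. ∎

Theorems 3.1, 4.1 and 4.6 together give the classification.

**Corollary 4.7.** *Let $H$ be a finite directed graph without self-loops, and let $K\in\mathbb N$. Consider all programs, with updates allowed, whose synchronisation graph is isomorphic to a subgraph of $H$. For these programs, $K$-bounded reachability is $\mathbf F_{\omega^\omega}$-complete if $H$ is acyclic, and undecidable otherwise. In particular, it is $\mathbf F_{\omega^\omega}$-complete for at most one release location and undecidable for two.*

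## 5 Conclusion

With a bound on outstanding promises, decidability under PS 2.0 extends from relaxed programs to all programs with an acyclic synchronisation graph, and to no other graph. The problem is $\mathbf F_{\omega^\omega}$-complete in both the relaxed and the acyclic case.

Our reduction for cycles uses updates, so it does not classify the graphs for programs without them. Release/acquire fences and release sequences lie outside the model of [1], and we have not treated them.

## References

[1] P. A. Abdulla, M. F. Atig, A. Godbole, S. Krishna, V. Vafeiadis. The decidability of verification under Promising 2.0. arXiv:2007.09944, 2020. Conference version in ESOP 2021.

[2] P. A. Abdulla, J. Arora, M. F. Atig, S. N. Krishna. Verification of programs under the release-acquire semantics. PLDI 2019.

[3] M. F. Atig, A. Bouajjani, S. Burckhardt, M. Musuvathi. On the verification problem for weak memory models. POPL 2010.

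[4] D. Brand, P. Zafiropulo. On communicating finite-state machines. J. ACM 30(2), 1983.

[5] P. Chambart, Ph. Schnoebelen. The ordinal recursive complexity of lossy channel systems. LICS 2008.

[6] G. K. Conrado, A. Pavlogiannis. On the decidability of verification under Release/Acquire. POPL 2027. arXiv:2604.13683.

[7] G. K. Conrado, S. Spengler, M. F. Atig, A. Pavlogiannis. A unifying metatheorem on weak-memory robustness. arXiv:2611.22663, 2026.

[8] J. Kang, C.-K. Hur, O. Lahav, V. Vafeiadis, D. Dreyer. A promising semantics for relaxed-memory concurrency. POPL 2017.

[9] P. Karandikar, S. Schmitz. The parametric ordinal-recursive complexity of Post embedding problems. FoSSaCS 2013. arXiv:1211.5259.

[10] O. Lahav, U. Boker. What's decidable about causally consistent shared memory? ACM TOPLAS, 2022.

[11] S.-H. Lee, M. Cho, A. Podkopaev, S. Chakraborty, C.-K. Hur, O. Lahav, V. Vafeiadis. Promising 2.0: global optimizations in relaxed memory concurrency. PLDI 2020.

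[12] E. L. Post. A variant of a recursively unsolvable problem. Bull. Amer. Math. Soc. 52, 1946.

[13] S. Schmitz. Complexity hierarchies beyond Elementary. ACM Trans. Comput. Theory 8(1), 2016. arXiv:1312.5686.

[14] S. Schmitz, Ph. Schnoebelen. Multiply-recursive upper bounds with Higman's Lemma. ICALP 2011. arXiv:1103.4399.

[15] A. K. Singh, O. Lahav. Decidable verification under localized release-acquire concurrency. TACAS 2024.

[16] V. Vatter, S. Waton. On partial well-order for monotone grid classes of permutations. arXiv:0911.3839, 2009.

## A Details for Section 4

### A.1 Proof of Lemma 4.2

**Views of promises.** Take a run together with its certifications. Give every promise the view $\bot$, and recompute the other views by the rules. By induction, no view becomes larger than before. Reads and writes need only upper bounds on the process view, so every step remains enabled.

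**Promises within a certification.** Take a certification for $p$. Every promise $\pi$ of $p$ is eventually fulfilled, and views only grow. So, if $\pi$ is on $x$,

$$V_p(x)<\pi.\mathsf{to}\quad\text{as long as $\pi$ is outstanding.} \tag{5}$$

In particular, $p$ never reads one of its own outstanding promises.

Delete all promise and reserve steps from the certification, together with the cancellations of the deleted reservations. Turn each write that split or fulfilled a deleted promise into a fresh write with the same interval. At each point, the new memory is the old one without the outstanding deleted promises and reservations. All reads and all unchanged steps remain enabled.

Consider a converted write with interval $(f,t]$. This interval is unoccupied, so we need only check that no message $m'$ on its location starts at $t$. Earlier writes of $p$ to this location have timestamps below $t$. They did not produce $m'$, and they did not move its start to $t$ by splitting it. So $m'$ has been present, starting at $t$, since the certification began. The interval of the deleted promise contained $t$. It thus either overlapped $m'$ or ended where $m'$ starts. In both cases the promise could not have been added, a contradiction.

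**Caps.** Cut the resulting certification as soon as $p$ has no promises, and then cancel its remaining reservations. Before that point, acquiring a cap would raise $V_p$ to at least the timestamp of every outstanding promise, contrary to (5). ∎

### A.2 Proof of Lemma 4.4

Let $\varphi$ embed $(S,A)$ into $T$. We use three observations.

- (O1) The componentwise join of two safe pairs is safe. For $a\in A$, the pair $(\langle a\rangle,\langle\varphi(a)\rangle)$ is safe, because $\varphi$ is increasing.
- (O2) Suppose a new message $\nu$ appears in $S$ with predecessor $m\in A$, and we extend $\varphi$ by sending $\nu$ to a new message $\nu'$ above $\varphi(m)$. Then every safe pair $(W,W')$ of existing views stays safe. Indeed, by (I1), $W\preceq\nu$ implies $W\preceq m$. This gives $W'\preceq\varphi(m)$, and so $W'\preceq\nu'$.
- (O3) Suppose $p$ writes at timestamp $t$ in $S$, and $m\in A$ is the latest message strictly below $t$ on that location. Then $V_p^S\preceq m$ by (I1), so $V^T_p\preceq\varphi(m)$. The view of $p$ in $T$ therefore permits a write at any timestamp above $\varphi(m)$.

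**Moves (rules 2 and 4).** Let a move of $p$ lead from a machine state $S$ to $S'$, and let $A'$ be the given support of $S'$. The other component of the configuration keeps its support and its embedding.

Let $A$ consist of the core of $S$, the messages of $A'$ already present in $S$, the message read by the move if there is one, and the predecessor of the new message $\nu$ if there is one. Then $|A|\le|A'|+\kappa$.

Given an embedding $\varphi$ of $(S,A)$ into $T$, we construct a move in $T$ that follows the same automaton transition, if any. We extend $\varphi$ to $\nu$ when there is a new message. The domain then contains $A'$, and restricting to $A'$ gives the required embedding.

*Cancellation.* Let the reservation start at $m.\mathsf{to}$. Only the predicates of $m$ change, so if $m\notin A$ we do nothing. If $m\in A$, then $\mathsf{res}_p(\varphi(m))$ holds, and we cancel that reservation. Both messages now satisfy exactly $\mathsf{free}$ and $\mathsf{gap}$.

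*Reservation.* Let it start at $m.\mathsf{to}$. If $m\notin A$, we do nothing. Otherwise $\mathsf{free}(\varphi(m))$ holds. We reserve a proper initial part of the free interval after $\varphi(m)$. Then $\varphi(m)$ satisfies $\mathsf{res}_p$ and $\mathsf{gap}$, the only predicates that $m$ can now satisfy.

*Local step, fence or read.* A local step or a fence is repeated in $T$. If $p$ reads $a$ in $S$, then (E3) lets it read $\varphi(a)$ in $T$. This message has the same value, and it is a cap only if $a$ is. The new pairs of views are safe by (O1). The same argument handles the read part of an update.

*Fresh write or promise.* Let $m\in A$ be the predecessor of $\nu$. If the step contains a release on $x$, we begin the move in $T$ by also cancelling all remaining reservations of $p$ on $x$. This preserves (E2), since at the time of the release no message of $S$ on $x$ satisfies $\mathsf{res}_p$. By (E1), $p$ has no promise on $x$ in $T$, so the release is permitted. There are two cases.

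- If $\nu$ starts at $m.\mathsf{to}$, then $\mathsf{free}(m)$ held, and hence so does $\mathsf{free}(\varphi(m))$. Let $\nu'$ occupy a proper initial part of the free interval after $\varphi(m)$. The message $m$ now satisfies none of the predicates. This case includes fresh writes of updates.
- Otherwise, we use that $\mathsf{gap}(m)$ held, and hence so does $\mathsf{gap}(\varphi(m))$. Put $\nu'$ strictly inside an interval witnessing this. Then $\varphi(m)$ keeps all its predicates, and $m$ gains none.

Give $\nu'$ the value of $\nu$, and make it a promise of $p$ exactly when $\nu$ is one. It can be added, because free space remains after it. For a write, (O3) gives the condition on the view.

The extended map is increasing, since $\nu$ and $\nu'$ are the successors of $m$ and $\varphi(m)$. It preserves last messages, since $m$ was last exactly when $\varphi(m)$ was. So (E1) holds.

The message $\nu'$ satisfies $\mathsf{free}$ and $\mathsf{gap}$, and by (I1) $\nu$ satisfies no $\mathsf{res}_q$. By the rule for adding messages, no promise starts at $\nu.\mathsf{to}$. If $\nu$ is a promise starting at $m.\mathsf{to}$, then $\nu'$ starts at $\varphi(m).\mathsf{to}$. So (E2) holds. Finally, (O2) and (O1) give (E3), including for the pair of views of $\nu$ and $\nu'$.

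*Split or fulfilment.* Let $\pi$ be the promise concerned and $m$ its predecessor. Both are in the core. We apply the same operation, with the same value, to $\varphi(\pi)$, which (O3) permits. If the step is an update, then it read $m$, and $\pi$ starts at $m.\mathsf{to}$. By (E2), $\varphi(\pi)$ starts at $\varphi(m).\mathsf{to}$, so the update is possible in $T$.

Neither operation changes the predicates of existing messages. A fulfilment removes corresponding promises. A split creates messages $\nu$ and $\nu'$ at whose timestamps $\pi$ and $\varphi(\pi)$ now start. Here $\nu$ satisfies none of the predicates, and $\nu'$ lies between $\varphi(m)$ and $\varphi(\pi)$. Thus (E1) and (E2) hold, and (E3) follows from (O2) and (O1).

In all cases the two resulting states have equally many promises. The move in $T$ promises, or acquires a cap, only if the move in $S$ does. Hence the side conditions of rules 2 and 4 carry over.

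**Capping.** Suppose $\varphi$ embeds $(S,A)$ into $T$, where $S$ and $T$ are uncapped. We show that it extends to an embedding of $\widehat S^{\,p}$, with support $A$ together with the caps, into $\widehat T^{\,p}$.

The last message of a location satisfies exactly one of $\mathsf{free},\mathsf{res}_1,\dots,\mathsf{res}_n$. By (E1) and (E2), it is the same one in $S$ and in $T$. So the two states receive caps on the same locations, with the same values. We map each cap to its counterpart, which gives (E1).

Caps satisfy exactly $\mathsf{free}$ and $\mathsf{gap}$. For old messages, the predicates $\mathsf{res}_q$ are unchanged and $\mathsf{free}$ is false. An old message satisfies $\mathsf{gap}$ exactly when it is last and satisfies $\mathsf{res}_p$. The promises are unchanged, so (E2) holds. Caps have view $\bot$, and every view is $\preceq$ every cap, so (E3) holds.

**Changes of mode (rules 1, 3 and 5).** Let $\gamma=(\mu,S,U)$ and $X'=(A',B')$. Let $B$ be the core of $U$. If the transition starts a certification, let $A$ consist of $A'$ and the messages of $B'$ other than caps. Otherwise let $A=A'$. Then $|X|\le|X'|+\kappa$ for $X=(A,B)$.

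Suppose $(\gamma,X)\hookrightarrow\delta$. The same rule applies to $\delta$, where for rule 5 the absence of promises of $p$ follows from (E1). The embedding of $(S,A)$ restricts to $A'$. If a certification starts, we extend that embedding to the capped states and restrict it to $B'$. Otherwise both new third components are $S_0$, and we use the identity. ∎
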